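# Universal Dynamics Beyond the May–Wigner Instability Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear May–Wigner model of Fyodorov and Khoruzhenko, in which $N$ linearly damped degrees of freedom interact through a smooth, homogeneous and isotropic Gaussian field. Fix a coupling strength above the instability threshold, a non-zero share of divergence-free interaction, and any smooth $N$-independent covariance profiles. We prove that, with probability tending to one, the system reproduces any given finite-dimensional $C^1$ vector field on a ball, to any given accuracy and up to rescaling of time, on exponentially many locally invariant manifolds. In particular, a typical system has exponentially many equilibria, cycles and horseshoes. The manifolds are polynomially small in $N$ and are not claimed to attract. This universality fails below the threshold, and it fails for gradient interactions.

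---

What can a large complex system do once it has lost its stability? May [1] showed that an equilibrium of $N$ randomly interacting species becomes unstable when the interaction strength passes a sharp threshold. His analysis is linear and ends there. Fyodorov and Khoruzhenko [2] replaced the random matrix by a random vector field and found that, at the same threshold, the mean number of equilibria changes from one to exponentially large. Their motivation was global dynamics, including the possibility that an unstable community persists on a cycle or a chaotic set.

Later work has refined the count. Mean numbers of equilibria were sorted by stability in [3]. A replica calculation [4] predicts that the typical number is exponentially smaller than the mean unless the field is divergence free. For certain models on the sphere, concentration of the count has been proved [5, 6]. Dynamical mean-field theory predicts chaos in related systems when $N\to\infty$ is taken first [7, 8]. None of these works constructs recurrent motion at finite $N$.

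A different tradition shows that systems can be *designed* to have any behaviour. Smale did this for competing species [9], and similar theorems exist for gene networks [10]. Turaev showed that a single smooth map can approximate all dynamics of its dimension [11]. Among random fields, Gaussian Beltrami fields on all of $\mathbb R^3$ contain horseshoes almost surely [12]. That proof uses ergodicity under translations, which damping removes.

Here we show that in the model of [2] no design is needed. Beyond May's threshold, a typical non-gradient system contains small copies of every finite-dimensional dynamics. The result covers the whole unstable phase, including the part where, according to [3], there are no stable equilibria.

## Model

We measure time in units of the interaction strength. The model of [2] then reads
$$\dot x=F(x)=-mx+f(x),\qquad f_i=-\partial_iV+\frac1{\sqrt N}\sum_j\partial_jA_{ij},\qquad x\in\mathbb R^N.\tag{1}$$
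The matrix $A$ is antisymmetric. The potentials $V$ and $A_{ij}$, $i<j$, are independent centred Gaussian fields with
$$\mathbb E\,V(x)V(x')=\frac{\tau}{4N}\Gamma_V(|x-x'|^2),\qquad \mathbb E\,A_{ij}(x)A_{ij}(x')=\frac{1-\tau}{4N}\Gamma_A(|x-x'|^2).\tag{2}$$
Each profile has the form $\Gamma(r)=\int_0^\infty e^{-sr}\gamma(ds)$ with $\Gamma''(0)=1$. The positive measures $\gamma_V,\gamma_A$ do not depend on $N$, and they have all moments so that the field is smooth. Nothing else is assumed about them. The field is divergence free for $\tau=0$ and a gradient for $\tau=1$.

May's threshold is $m=1$. By [2], the mean number of equilibria tends to $1$ for $m>1$. For $m<1$ it grows exponentially at the rate
$$\Sigma_{tot}(m)=\tfrac12(m^2-1)-\ln m.\tag{3}$$

## Results

Let $g$ be a $C^1$ vector field on the closed unit ball of $\mathbb R^k$. An **$\eta$-copy** of $g$ in $F$ is a $C^1$ embedding $\Phi$ of the ball into $\mathbb R^N$ such that
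$$F(\Phi(v))=\omega\,D\Phi(v)\,\tilde g(v),\qquad \|\tilde g-g\|_{C^1}\le\eta,\tag{4}$$
for some vector field $\tilde g$ and constant speed $\omega>0$. Thus $\Phi$ maps orbits of $\tilde g$ to exact orbits of (1).

**Theorem.** *Fix $0<m<1$, $0\le\tau<1$, the profiles $\Gamma_V,\Gamma_A$, and $0<\vartheta<1/3$. There are constants $\sigma,C>0$ and events $\Omega_N$ such that*
$$\mathbb P(\Omega_N)\ge1-\exp(-N^{1-a})\quad\text{for every }a>0\text{ and all }N\ge N(a),$$
*and the following hold on $\Omega_N$.*

*(a) For every $q\le N^\vartheta$ and every quadratic field $P(v)=Lv+Q(v,v)$ on $\mathbb R^q$ with operator norms $\|L\|,\|Q\|\le1$, the system contains at least $e^{\sigma N}$ disjoint $N^{-1}$-copies of $P$.*

*(b) For every $k$, every $C^1$ field $g$ on the closed unit ball of $\mathbb R^k$ and every $\eta>0$, the system contains at least $e^{\sigma N}$ disjoint $\eta$-copies of $g$, provided $N\ge N_0(g,\eta)$.*

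*All these copies have speed $\omega\ge N^{-C}$. If $\tau=0$, any $\sigma\in(0,\Sigma_{tot}(m))$ may be taken.*

The event $\Omega_N$ does not depend on the target field, so one realisation contains all the targets at once.

Hyperbolic sets, normally hyperbolic tori and geometric Lorenz attractors survive $C^1$-small perturbations [13–15]. Applying (b) to fields that have them gives the following.

**Corollary.** *Fix $0<m<1$ and $0\le\tau<1$. With probability tending to one, system (1) has at least $e^{\sigma N}$ of each of the following: equilibria, periodic orbits, invariant tori of any fixed dimension, disjoint suspended horseshoes, and disjoint sets that are Lorenz attractors within a locally invariant three-dimensional ball. It has a compact invariant set of topological entropy at least $N^{-C}$.*

Neither restriction on the parameters can be dropped. If $\tau=1$, the flow is a gradient flow, so it contains no accurate copy of a field with a hyperbolic cycle. If $m>1$, the equilibrium is unique with probability tending to one [2], so there is no accurate copy of a field with two non-degenerate interior zeros. Hence, away from the line $m=1$, **the typical system is universal exactly when $m<1$ and $\tau<1$.** For $\tau=0$ the rate is also optimal, by (3) and Markov's inequality, since each accurate copy of a field with a non-degenerate interior zero contains an equilibrium.

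The proof looks for approximate equilibria whose Jacobian has $q$ nearly vanishing eigenvalues and whose quadratic terms take prescribed values. Each such point carries a copy on its centre manifold. The idea that degenerate equilibria generate small-scale chaos goes back at least to [16]. The degeneracy costs a factor $\exp(-Cq^3\ln N)$ in probability, which an exponentially large population can afford.

Two obstacles separate this estimate from a statement about typical systems.

First, the mean count is not expected to be typical [4]. We therefore pass through a finite chain of equilibria of smoothed fields, until we reach a sphere on which the second moment method works. Such chains, and the use of many nearly orthogonal points to gain concentration, are due to Subag in the setting of spin glasses [17]; see also Huang and Sellke [18].

Second, the Jacobian has no spectral gap that is uniform in $N$. The points we seek are thus too fragile for the usual combination of a second moment with concentration [19]. We apply concentration to the low-order Taylor coefficients of the field, and use hypercontractivity to obtain an asymptotically exact second moment for the remaining ones.

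## Discussion

The transition found in [2] is therefore much more than a change in the number of equilibria. For fixed $m<1$ and $\tau<1$, every robust phenomenon of fixed dimension occurs in a typical large system. For divergence-free fields, whose Jacobian is asymptotically May's original ensemble, each occurs at the full exponential rate of the equilibria. Chaotic invariant sets are present arbitrarily close to the threshold and for an arbitrarily small fixed share of non-gradient interaction.

The theorem concerns invariant sets and does not describe the orbit of a random initial condition. The copies are polynomially small and slow, and we make no claim that they attract. Nor do we claim that the dynamics is trivial for $m>1$. The critical window around $m=1$ and the regime $1-\tau\asymp1/N$, both studied in [2], are not covered. The exponent $1/3$ arises because a quadratic field has about $q^3$ coefficients, and we do not know whether it is optimal.

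## Materials and Methods

Throughout, $N$ is large and $1\le q\le N^\vartheta$. Constants $c,C>0$ may depend on the fixed parameters and exponents, but not on $N$, $q$ or $P$. Norms of matrices and tensors are operator norms, and $Q$ is symmetric in its two arguments. The *jet* of a field at a point consists of its value and its first two derivatives. A probability is *negligible* if, for every $a>0$, it is at most $\exp(-N^{1-a})$ for large $N$, uniformly in $q$ and $P$. Lemmas 1, 2, 3 and 5 are proved in the Supporting Information.

**Seeds.** Fix $P$ with $\|L\|,\|Q\|\le2$, and numbers $K\ge N$ and $\rho>0$. Call $x$ an *$\varepsilon$-seed* of a field $F$ if there are $N\times q$ matrices $E,\ell$ with $E^TE=\ell^TE=I$ and $\|\ell\|\le K$ such that, at $x$,
$$\begin{gathered}|F|\le\varepsilon,\qquad \|DF\,E-\tfrac\rho NEL\|\le\varepsilon,\qquad\|\ell^TDF\|\le\rho+K\varepsilon,\\ \|\ell^TD^2F(E\cdot,E\cdot)-\tfrac2NQ\|\le K\varepsilon,\qquad\inf_{z\in i\mathbb R}s_{\min}(M-z)\ge K^{-1}-\varepsilon.\end{gathered}\tag{5}$$
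Here $M$ is the compression of $DF$ to the orthogonal complement of the range of $E$, and $s_{\min}$ is the least singular value. Changing the jet by at most $\varepsilon'$ turns an $\varepsilon$-seed into an $(\varepsilon+\varepsilon')$-seed.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\rho\le K^{-C_0}$, let $x$ be a $\rho^3$-seed, and let the first three derivatives of $F$ be bounded by $K$ within distance $1$ of $x$. Then $F$ has a $K^{C_0}\rho$-copy of $P$, with speed $\rho/N$, within distance $K^{C_0}\rho$ of $x$.*

We take $K$ to be a large fixed power of $N$, determined in Lemma 5, and $\rho=K^{-C_0-2}$. Let $\mathcal B(\varepsilon)$ be the set of fields that do *not* have $e^{\sigma N}$ $\varepsilon$-seeds at mutual distances at least $c_0$. The constants $\sigma$ and $c_0$ are chosen after Lemma 4. This set is invariant under translations and orthogonal transformations. The main task is to prove that
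$$\mathbb P\big(F\in\mathcal B(\rho^3)\big)\ \text{ is negligible.}\tag{6}$$

**A chain of smoothed equilibria.** Up to its constant factor, each potential is the case $t=0$ of
$$\sum_{\alpha\in\mathbb N^N}\int e^{-st}e^{-s|x|^2}\sqrt{\frac{(2s)^{|\alpha|}}{\alpha!}}\;x^\alpha\,W_\alpha(ds),\tag{7}$$
where the $W_\alpha$ are independent white noises of intensity $\gamma_V$ or $\gamma_A$. For $t\ge0$, formula (7) defines fields $f_t$ with $f_0=f$. They are jointly homogeneous and isotropic, because the covariances of their potentials are given by (2) with argument $r=|x-x'|^2+t+t'$.

Put $\xi_t=N^{-1}\operatorname{div}f_t$ and
$$B=-\tfrac12\big(\tau\Gamma_V'+(1-\tau)\Gamma_A'\big),\qquad d=-2B',\qquad w=\tau\Gamma_V''.$$
The function $d$ decreases strictly from $1$ to $0$. The function $w$ is non-increasing, $w(0)=\tau$, and $w<d$ because $\tau<1$. With $z=x-x'$, differentiation gives
$$\begin{gathered}N\operatorname{Cov}(f_t(x),f_{t'}(x'))\simeq B(r)I-w(r)zz^T,\\ N\operatorname{Cov}(\xi_t(x),f_{t'}(x'))\simeq-w(r)z,\qquad N\operatorname{Cov}(\xi_t(x),\xi_{t'}(x'))\simeq w(r).\end{gathered}\tag{8}$$
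The sign $\simeq$ hides $N^{-1}$ times a smooth kernel whose derivatives are bounded on bounded sets, uniformly in $N$. At a single point, $Df_t$ is independent of $f_t$, and exactly
$$N\operatorname{Cov}(\partial_jf_{t,i},\partial_lf_{t,k})=(d+\iota)\delta_{ik}\delta_{jl}+(w-\iota)(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}),\tag{9}$$
where $d,w$ are evaluated at $2t$ and $\iota=(d-w)/N$.

Choose $t_0>t_1>\dots>t_J=0$, independent of $N$. Write $d_j=d(2t_j)$ and $w_j=w(2t_j)$, and let $b_j$ be the mean of $d$ over $[2t_j,2t_{j-1}]$. We require
$$d_0<m^2<b_1,\qquad w_j<b_j\quad(1\le j\le J).\tag{10}$$
To achieve this, let $d(2t_c)=m^2$. The second condition holds for any sufficiently fine mesh in $[0,t_c+1]$, since $d-w$ is bounded below on compact sets. For the first, take $t_1$ just below $t_c$, and then $t_0>t_c$ sufficiently close to $t_c$.

Define
$$\lambda_0=m+\frac{w_0}m,\qquad\lambda_j=\lambda_{j-1}\frac{b_j+w_j}{b_j+w_{j-1}},\qquad\kappa_j=\frac{\lambda_j^2b_j}{(b_j+w_j)^2}.$$
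The function $\phi_w(b)=(b+w)/\sqrt b$ increases for $b\ge w$, so $\lambda_0=\phi_{w_0}(m^2)<\phi_{w_0}(b_1)$. If $\lambda_{j-1}<\phi_{w_{j-1}}(b_j)$, then $\lambda_j<\phi_{w_j}(b_j)\le\phi_{w_j}(b_{j+1})$, where $b_{J+1}=1$. By induction,
$$\kappa_j<1\quad(1\le j\le J),\qquad m\le\lambda_J<1+\tau.\tag{11}$$

Let $e_0,e_1,\dots$ be the coordinate vectors, and put
$$R_j^2=t_{j-1}-t_j,\qquad x_0=0,\qquad x_j=x_{j-1}+R_je_j,\qquad F_j(x)=-mx+f_{t_j}(x)-f_{t_0}(0).$$
Let $\mathbb Q$ be the Gaussian law with $d\mathbb Q/d\mathbb P\propto\exp(-N\xi_{t_0}(0)/m)$. The next lemma places the origin at an equilibrium of the most smoothed system.

**Lemma 2.** *For every measurable translation-invariant set $\mathcal B$ of vector fields, $\mathbb P(F\in\mathcal B)\le C\,\mathbb Q(F_J\in\mathcal B)^{1/2}$.*

Outside an event of $\mathbb Q$-probability $e^{-N}$ we have $|f_{t_0}(0)|\le C$. By isotropy it is enough to consider the law $\mathbb Q_0$ obtained by conditioning on $f_{t_0}(0)=He_0$, with $0\le H\le C$. All estimates below are uniform in $H$.

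Let $\mathbb Q_j$ be $\mathbb Q_0$ conditioned on
$$F_i(x_i)=0,\qquad\xi_{t_i}(x_i)=m-\lambda_i\qquad(1\le i\le j).$$
We call the conditioned variables, including $f_{t_0}(0)$, the *data*. If $\tau=0$, then $\xi_t\equiv0$ and $\lambda_i=m$, and all conditions on $\xi$ are omitted.

**Low and high modes.** Fix $1\le j\le J$ and drop the index $j$ from $b,w,R,\lambda,\kappa$. Let $\Pi=\operatorname{span}(e_0,\dots,e_{j-1})$. The law $\mathbb Q_{j-1}$ is invariant under the orthogonal group of $\Pi^\perp$.

A *site* is a vector $y\in\Pi^\perp$ with $|y|=R$. Let $\nu$ be the uniform probability measure on sites, and let $u=y\cdot y'/R^2$ denote the overlap of two sites. Put
$$G(y)=F_j(x_{j-1}+y),\qquad\xi(y)=\xi_{t_j}(x_{j-1}+y).$$
The jet at the site $y$ means the jet of $f_{t_j}$ at $x_{j-1}+y$. Under $\mathbb Q_{j-1}$ it determines the jet of $F_j$ there.

Given a fixed integer $p\ge7$, call a term of (7) *high* if its degree in the coordinates of $\Pi^\perp$ is at least $p$, and *low* otherwise. The tilt and the data involve only low terms. Under $\mathbb Q_{j-1}$ the high part therefore keeps its original law and is independent of the low part. We write $\|h\|$ for the Cameron–Martin norm of a shift $h$ of the white noises.

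**Lemma 3.** *(a) For every linear functional of the jet at a site, the $\mathbb P$-variance is at most $C_p$ times the variance of its high part.*

*(b) The high part of the jet at $y$ depends only on an orthogonal projection $P_y$ of the high noise, and $\|P_yP_{y'}\|\le C_p|u|^{p-6}$ for $|u|\le1/2$.*

By (a), the covariance of the jet under $\mathbb Q_{j-1}$ lies between $c$ and $1$ times its covariance under $\mathbb P$. In particular, the covariance of $(G(y),\xi(y))$ has eigenvalues in $[c/N,C/N]$. By induction on $j$, so does the $\mathbb P$-covariance of the data.

**One and two sites.** For $N^{-C}\le\varepsilon\le N^{-2}$ define
$$B_y=\{|G(y)|\le\varepsilon,\ |m-\xi(y)-\lambda|\le\varepsilon\},\qquad\pi_N=\Big(\frac{e\,\varepsilon^2}{bR^2}\Big)^{N/2}\exp\Big(-\frac{N\lambda^2}{2(b+w)}\Big).$$

**Lemma 4.** *We have $N^{-C}\pi_N\le\mathbb Q_{j-1}(B_y)\le N^C\pi_N$. For $0\le u_0<1$,*
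$$\iint_{|u|\ge u_0}\mathbb Q_{j-1}(B_y\cap B_{y'})\,d\nu\,d\nu\le N^C\pi_N^2e^{-cNu_0^2}.\tag{12}$$

*Proof.* Put $\hat T(y)=f_{t_j}(x_{j-1}+y)-f_{t_{j-1}}(x_{j-1})-\xi(y)y$, and let $T(y)$ be its projection onto $\Pi^\perp$. Under $\mathbb Q_{j-1}$,
$$G(y)=\hat T(y)-(m-\xi(y))\,y.$$
Define $r_u=2t_j+2R^2(1-u)$ and $\beta(u)=b^{-1}\int_0^ud(r_s)\,ds$. Let $\hat w_u$ be the value of the function $w$ at $r_u$, so that $\hat w_u\le w_j$.

The chain is arranged so that $r=2t_i$ in (8) whenever $(x_i,t_i)$ is paired with itself, a later point of the chain, or a site. Hence, under $\mathbb P$ and for $i<j$,
$$\begin{aligned}N\operatorname{Cov}(\hat T(y),\hat T(y'))&\simeq bR^2\beta(u)I+\hat w_u\,y'y^T,& N\operatorname{Cov}(\hat T(y),\xi(y))&\simeq-(w_j-w_{j-1})y,\\ N\operatorname{Cov}(\hat T(y),f_{t_i}(x_i))&\simeq-w_i(x_{j-1}-x_i)y^T,& N\operatorname{Cov}(\hat T(y),\xi_{t_i}(x_i))&\simeq0.\end{aligned}\tag{13}$$
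For the increment $\xi(y)-\xi_{t_{j-1}}(x_{j-1})$, the two expressions in the second line are replaced by $-w_iy$ and $0$.

At every point $x$ of the chain and at every site, the tilt gives the relevant $f_t$ the mean $-w_0x/m$ and $\xi_t$ the mean $-w_0/m$, up to $O(1/N)$. So $\hat T$ and the increment have $\mathbb Q$-means $O(1/N)$. To leading order they are correlated only with the $\Pi^\perp$-components of the data. These components are independent of the other data and are conditioned to equal their mean, zero. The means therefore remain $O(1/N)$ under $\mathbb Q_{j-1}$, and $\xi(y)$ has mean $m-\lambda_{j-1}+O(1/N)$. Since $T$ is uncorrelated with all the data to leading order, the first line of (13) remains valid under $\mathbb Q_{j-1}$ for covariances involving $T$.

Given $T(y)=\lambda y$, the $\Pi$-component of $G(y)$ thus has mean $O(1/N)$. Up to the same error, $\xi(y)$ has mean
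$$m-\lambda_{j-1}-\frac{(w_j-w_{j-1})\lambda}{b+w}=m-\lambda.$$
The density of $(G(y),\xi(y))$ on $B_y$ therefore equals, up to powers of $N$, the density of $T(y)$ at $\lambda y$. Multiplying by the volume of the window proves the first claim.

For two sites put $y_\pm=(y\pm y')/2$, and define $T_\pm$ and $G_\pm$ likewise. Set
$$b_\pm=\frac{b(1\pm\beta(u))+\varepsilon^2/R^2}{1\pm u},\qquad b_*=\sqrt{b_+b_-}.$$
The function $\beta$ is a power series without constant term. Its coefficients are positive and sum to one. Hence $b_\pm\ge c$ and $|\beta(u)|\le|u|\big(1-c(1-|u|)\big)$, which gives
$$\Big(\frac{b_*}b\Big)^2\ge\frac{1-\beta^2}{1-u^2}\ge1+cu^2.\tag{14}$$

On $B_y\cap B_{y'}$ we have $1\le\exp\big(N-N(|G_+|^2+|G_-|^2)/\varepsilon^2\big)$. We discard all components of $G_\pm$ except two independent groups.

The first group consists of the $N-j-2$ coordinates orthogonal to $\Pi,y,y'$. By (13), each contributes the factor $(1+O(1/N))\,\varepsilon^2/(R^2b_*\sqrt{1-u^2})$ to the expectation.

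The second group consists of the components of $G_\pm$ along $y_\pm$. With $\zeta_\pm=T_\pm\cdot y_\pm/|y_\pm|^2$, these equal $|y_\pm|(\zeta_\pm-\lambda')$. Here $\lambda'=m-(\xi(y)+\xi(y'))/2$ is within $\varepsilon$ of $\lambda$ on our event. For any $\theta_\pm$,
$$-\frac{|y_\pm|^2}{\varepsilon^2}(\zeta_\pm-\lambda')^2\le\theta_\pm(\zeta_\pm-\lambda')+\frac{\varepsilon^2\theta_\pm^2}{2R^2(1\pm u)}.$$
Computing the variance of $\theta_+\zeta_++\theta_-\zeta_-$ from (13), we find that this group contributes at most $C\exp\big(-N\lambda(\theta_++\theta_-)+NS/2\big)$ whenever $S$ is bounded, where
$$S=b_+\theta_+^2+b_-\theta_-^2+\tfrac w2(\theta_++\theta_-)^2+\tfrac{\hat w_u}2(\theta_+-\theta_-)^2.$$
These estimates are uniform as $u\to1$. Indeed, the errors in (13) are smooth kernels, so they remain of relative order $1/N$ after differences are taken.

Choose
$$\theta_\pm=\frac{2\theta\sqrt{b_\mp}}{\sqrt{b_+}+\sqrt{b_-}},\qquad\theta=\frac\lambda{b_*+w}.$$
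By (10) and (14), $\hat w_u\le b_*$. Replacing $\hat w_u$ by $b_*$ gives $S\le2\theta^2(b_*+w)$.

The density of $u$ is at most $\sqrt N(1-u^2)^{(N-j-3)/2}$. The integrand of (12), as a function of $u$, is therefore at most
$$\frac{N^C\pi_N^2}{\sqrt{1-u^2}}\Big(\frac{b_*}b\Big)^Ce^{N\Psi(b_*)},\qquad\Psi(s)=\ln\frac bs+\frac{\lambda^2}{b+w}-\frac{\lambda^2}{s+w}.\tag{15}$$
Since $s/(s+w)^2$ decreases for $s\ge b>w$, we have $\Psi'(s)\le-(1-\kappa)/s$ there. Thus $\Psi(b_*)\le-(1-\kappa)\ln(b_*/b)$, and (12) follows from (11) and (14). ∎

At the last level $j=J$, Lemma 4 provides $u_1<1$ and $\sigma'>0$ such that
$$\iint_{u\ge u_1}\mathbb Q_{J-1}(B_y\cap B_{y'})\,d\nu\,d\nu\le\pi_N^2e^{-\sigma'N}.\tag{16}$$
Fix $\sigma<\sigma'$, and fix $c_0>0$ so that $|y-y'|\le2c_0$ implies $u\ge u_1$.

If $\tau=0$, any $\sigma'<\Sigma_{tot}(m)$ can be achieved. Take $J=1$ and $b$ just above $m^2$, which is compatible with (10), and use $\theta_\pm=m/b_\pm$. This replaces $\Psi(b_*)$ in (15) by $\frac12(\Psi(b_+)+\Psi(b_-))$. As $u\to1$ and $N\to\infty$, we have $b_+\to b$ and $\liminf b_-\ge1$. The exponent is then at most $\Psi(1)/2+o(1)$, and $\Psi(1)/2\to-\Sigma_{tot}(m)$ as $b\downarrow m^2$.

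**Lemma 5.** *Let $K$ be a sufficiently large fixed power of $N$, let $j=J$, and let $\varepsilon=\rho^3/4$. Under $\mathbb Q_{J-1}$ and given $B_y$, the point $x_{J-1}+y$ is an $\varepsilon$-seed of $F_J$ with probability at least $\exp(-Cq^3\ln N)$.*

**From moments to typical realisations.** We use two standard facts about Gaussian measures.

- *Isoperimetry* [20]. If a set has probability at least $e^{-s}$, the points at Cameron–Martin distance more than $\sqrt{2s}+\sqrt{2s'}$ from it have probability at most $e^{-s'}$.
- *Hypercontractivity* [21]. If events $A,A'$ depend on projections $P,P'$ of the noise with $\|PP'\|\le\psi$, then $\Pr(A\cap A')\le(\Pr A\,\Pr A')^{1/(1+\psi)}$.

**Proposition 6.** *Fix $a\in(0,1)$ and $D>0$. Let $A_y\subset B_y$ be events determined by the jet at $y$, with $\mathbb Q_{j-1}(A_y)\ge\pi_N\exp(-N^{1-a})$. Call a site good if its jet is within $N^{-D}$ of a jet satisfying $A_y$. Outside an event of $\mathbb Q_{j-1}$-probability $4\exp(-N^{1-a})$, the good sites have measure at least $\pi_N\exp(-2N^{1-a/3})$ and, if $j=J$, include $e^{\sigma N}$ points at mutual distances at least $c_0$.*

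*Proof.* Put $\delta=N^{-a}$, $u_0=\delta^{1/8}$ and $\psi=N^{-4D-6}$. By Lemma 3(b) we can fix $p$ so that $\|P_yP_{y'}\|\le\psi$ for $|u|\le u_0$.

Let $\mathcal S$ be the set of sites at which $A_y$ holds, $Z=\nu(\mathcal S)$, and $Z_0=\mathbb E[Z\mid\text{low}]$. Let $Z'$ and $Z''$ be the measures of the sets of pairs in $\mathcal S\times\mathcal S$ with $|u|\ge u_0$ and $u\ge u_1$ respectively. We use $Z''$ only when $j=J$.

*Step 1: the low modes.* By (12), $\mathbb EZ_0^2\le\mathbb EZ^2\le N^C\pi_N^2$. By the Paley–Zygmund inequality, $Z_0\ge\frac12\pi_Ne^{-N\delta}$ with probability at least $e^{-3N\delta}$. Outside probability $e^{-N\delta}$, a shift $h$ with $\|h\|^2\le CN\delta$ moves the low part into this event.

Given the low part, the jet at $y$ is Gaussian. By Lemma 3(a), the shift moves each of its linear functionals by at most $C\|h\|$ conditional standard deviations. Hölder's inequality for the likelihood ratio gives
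$$\Pr(A_y\mid\text{low}+h)\le\Pr(A_y\mid\text{low})^{1-\sqrt\delta}\exp\big(C\|h\|^2/\sqrt\delta\big).$$
Integrate over $y$ and apply Jensen's inequality. Since $\ln(1/\pi_N)\le CN\ln N$, we obtain
$$Z_0\ge\pi_N\exp(-N\delta^{1/3}).\tag{17}$$
By (12), (16), (17) and Markov's inequality, outside a further probability $2e^{-N\delta}$,
$$\mathbb E[Z'\mid\text{low}]\le Z_0^2e^{-cN\delta^{1/4}},\qquad\mathbb E[Z''\mid\text{low}]\le Z_0^2e^{-\sigma'N+o(N)}.\tag{18}$$
From now on, fix a low part satisfying (17) and (18).

*Step 2: the conditional second moment.* Apply hypercontractivity to pairs with $|u|<u_0$, followed by Jensen's inequality:
$$\mathbb E[Z^2\mid\text{low}]\le Z_0^{2-2\psi}+\mathbb E[Z'\mid\text{low}]=(1+o(1))Z_0^2.$$
So with conditional probability at least $1/2$,
$$Z\ge Z_0/2,\qquad Z'\le\psi Z^2,\qquad Z''\le\tfrac14e^{-\sigma N}Z^2.\tag{19}$$

*Step 3: the high modes.* Outside conditional probability $e^{-N}$, the high part differs from one satisfying (19) by a shift $h$ with $\|h\|^2\le3N$. Let $\mathcal S$ now refer to that nearby configuration, and let $\bar P$ be the average of $P_y$ over $\mathcal S$. Then
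$$\|\bar P\|^2=\|\bar P^2\|\le\psi+Z'/Z^2\le2\psi.$$
The average of $\|P_yh\|^2$ over $\mathcal S$ is thus $\langle h,\bar Ph\rangle\le3N\sqrt{2\psi}$. On a subset of measure at least $Z/2$ we have $\|P_yh\|\le CN^{-D-1}$. At these sites the jet moves by at most $C\|P_yh\|\le N^{-D}$, so they are good. Together with (17), this proves the bound on the measure.

Finally, take a maximal $c_0$-separated family in this subset, with $n$ members. It divides the subset into $n$ cells of diameter at most $2c_0$. By Cauchy–Schwarz, $(Z/2)^2\le nZ''$, so $n\ge e^{\sigma N}$. ∎

**Proof of the theorem.** Take $j=J$ and $\varepsilon=\rho^3/4$. Let $A_y$ be the event that $B_y$ holds and $x_{J-1}+y$ is an $\varepsilon$-seed. By Lemmas 4 and 5, Proposition 6 applies for every $a<1-3\vartheta$. Taking $N^{-D}\le\varepsilon$ shows that $\mathbb Q_{J-1}(F_J\in\mathcal B(\rho^3/2))$ is negligible.

Now let $1\le j<J$, $\varepsilon=\rho^4$ and $A_y=B_y$. Let $B_y^+$ be the same event with $\varepsilon$ replaced by $\varepsilon(1+1/N)$. Its probability is at most $N^C\pi_N$. For $N^{-D}\le\varepsilon/N$, every good site satisfies $B_y^+$. Proposition 6, Fubini's theorem and rotational invariance give, for $s\ge\rho^3/2$,
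$$\mathbb Q_{j-1}\big(F_J\in\mathcal B(s)\big)\le4e^{-N^{1-a}}+N^Ce^{2N^{1-a/3}}\,\mathbb Q_{j-1}\big(F_J\in\mathcal B(s)\,\big|\,B^+_{R_je_j}\big).$$
Conditioning on any values of $G$ and $\xi$ allowed by $B^+_{R_je_j}$ produces the law $\mathbb Q_j$ shifted by a deterministic field. The shift has Cameron–Martin norm $O(\sqrt N\varepsilon)$, so its jets are $O(\varepsilon)$ everywhere. The last probability is therefore at most $\mathbb Q_j(F_J\in\mathcal B(s-C\rho^4))$.

Since $a$ is arbitrary, negligibility passes from $\mathbb Q_j$ to $\mathbb Q_{j-1}$, with the tolerance increased by $C\rho^4$. After $J-1$ steps, $\mathbb Q_0(F_J\in\mathcal B(\rho^3))$ is negligible. Lemma 2 now gives (6).

Dudley's bound and the Borell–TIS inequality [22], applied on dyadic balls, show that outside probability $e^{-N}$
$$\|D^if(x)\|\le N(1+|x|)^{1/2}\qquad(x\in\mathbb R^N,\ 0\le i\le3).$$
All seeds then satisfy $|x|\le CN^2$, and Lemma 1 applies to them if $K\ge N^3$. This yields $e^{\sigma N}$ disjoint $N^{-2}$-copies of $P$.

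Rounding the coefficients of a field in (a) to multiples of $N^{-4}$ changes it by at most $N^{-2}$ in $C^1$. There are at most $\exp(CN^{3\vartheta}\ln N)$ rounded fields, so the union of their exceptional events is negligible. This proves (a). Part (b) follows from (a) by the deterministic argument in the first section below. ∎

## Supporting Information

### Centre manifolds and quadratic fields

*Proof of Lemma 1.* In this proof $O(\cdot)$ may hide an absolute power of $K$. Use the coordinates $x+Ev+(I-E\ell^T)v_\perp$, where $v\in\mathbb R^q$ and $E^Tv_\perp=0$. On the ball $|(v,v_\perp)|\le3\rho$, Taylor's formula and (5) give
$$\dot v=\tfrac\rho NLv+\tfrac1NQ(v,v)+n_1,\qquad\dot v_\perp=Mv_\perp+n_2,$$
where
$$n_1=O(\rho^3+\rho|v_\perp|),\quad D_vn_1=O(\rho^2+|v_\perp|),\quad D_{v_\perp}n_1=O(\rho),\quad n_2=O(\rho^2),\quad Dn_2=O(\rho).$$
Multiply all terms except $Mv_\perp$ by a cutoff that equals $1$ up to radius $2\rho$ and vanishes beyond $3\rho$. These terms then have size $O(\rho^2)$ and Lipschitz constant $O(\rho)$ everywhere.

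The resolvent of $M$ is at most $4K$ on the strip $|\operatorname{Re}z|\le1/(4K)$ and on the circle $|z|=2K$. By contour integration, $e^{tM}$ has an exponential dichotomy with bound $K_1e^{-|t|/K_1}$, where $K_1=CK^2$.

We use the global centre manifold theorem [23], with the dimension-free constants of its Lyapunov–Perron proof. It states that if the remaining terms are smooth and bounded, with Lipschitz constant $\mathrm{Lip}\le c/K_1^2$, then there is an invariant $C^1$ graph $v_\perp=\varphi(v)$ with $|\varphi|\le CK_1^2\sup|n_2|$ and $\|D\varphi\|\le CK_1^2\,\mathrm{Lip}$.

Here $\varphi=O(\rho^2)$ and $D\varphi=O(\rho)$, so the cutoff is inactive on the graph over $|v|\le\rho$. The map $\Phi(v)=x+\rho Ev+(I-E\ell^T)\varphi(\rho v)$ satisfies (4) with $\omega=\rho/N$ and $\tilde g=P+O(\rho)$ in $C^1$. ∎

*Deduction of (b) from (a).* Approximate $g$ in $C^1$ by a polynomial field. Multiply it by $1-(|v|^2/4)^n$ with $n$ large, so that it vanishes at a point outside the unit ball, and move the origin to that point. The approximation then has the form $g_1(v)=\sum_{1\le|\alpha|\le n'}g_\alpha v^\alpha$.

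We use the classical device of treating monomials as new variables [24]. Introduce $z_\alpha$ for $2\le|\alpha|\le n'$, and set $z_\alpha=v^\alpha$ for $|\alpha|=1$. For each $|\alpha|\ge2$ fix a factorisation $v^\alpha=v_iv^{\alpha'}$. The field
$$\dot v=s\sum_\alpha g_\alpha z_\alpha,\qquad\dot z_\alpha=v_iz_{\alpha'}-z_\alpha\tag{S1}$$
is quadratic and vanishes at the origin.

For $s=0$, the graph $z_\alpha=v^\alpha$ consists of equilibria. It is normally attracting, because the transverse Jacobian is triangular with diagonal entries $-1$. By Fenichel's theorem [14], a compact piece of this graph persists under $C^1$-small perturbations as a locally invariant graph that is $C^1$-close to the original.

For small $s$, every field within $s^2$ of (S1) in $C^1$ on a large ball therefore has such a graph. The reduced field on it is $s(g_1+o(1))$ in $C^1$ as $s\to0$. Fix $s$ small, and rescale space and time by constants so that (S1) becomes a field $P$ as in (a). For large $N$, each $N^{-1}$-copy of $P$ contains an $\eta$-copy of $g$. ∎

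### The first link of the chain

*Proof of Lemma 2.* Put $\bar F(x)=-mx+f_{t_0}(x)$ and $X=Df_{t_0}(0)$, and write $d=d_0$, $w=w_0$. The field $f_{t_0}$ grows sublinearly, so $\bar F$ is onto by Brouwer's theorem. By homogeneity, $\mathbb P(F-h\in\mathcal B)$ is the same for every constant vector $h$. For a unit cube $\mathcal C$, the area formula gives
$$\int_{\mathcal C}\mathbf 1\{F-h\in\mathcal B\}\,dh\le\int\mathbf 1\{\bar F(x)\in\mathcal C\}\,|\det D\bar F(x)|\,\mathbf 1\{F-\bar F(x)\in\mathcal B\}\,dx.$$
Take expectations and translate the fields by $x$. The field $F-\bar F(x)$ becomes $F_J$, and the integral over $x$ gives $m^{-N}$. Hence
$$\mathbb P(F\in\mathcal B)\le m^{-N}\,\mathbb E\big[|\det(m-X)|\,\mathbf 1\{F_J\in\mathcal B\}\big].$$
By Cauchy–Schwarz it suffices to bound $m^{-2N}\mathbb E[\det(m-X)^2\,d\mathbb P/d\mathbb Q]$. By (9), $\operatorname{tr}X$ has variance $(N+2)w$, so this quantity equals
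$$e^{(N+2)w/m^2}m^{-2N}\,\mathbb E\det(z-X)^2,\qquad z=m-\frac{(N+2)w}{Nm}.\tag{S2}$$

Add to $X$ an independent Gaussian matrix with covariance $\frac\iota N(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})$. This covariance is symmetric in $j$ and $l$, so by Wick's formula all minors of the added matrix have mean zero. By Jensen's inequality the addition can only increase (S2). It changes the two coefficients in (9) to $d'=d+2\iota$ and $w$.

For the new matrix,
$$\mathbb E\det(z-X)^2=\mathbb E\big(|z+\beta_1|^2+|\beta_2|^2+|\beta_3|^2\big)^N,$$
where the $\beta_i$ are independent circular complex Gaussians with $\mathbb E|\beta_i|^2$ equal to $w/N$, $w/N$ and $d'/N$. To see this, write the two determinants as Grassmann integrals, as in [25]. Averaging produces the exponential of
$$N^{-1}\big[w(\bar\psi_1\!\cdot\!\psi_1)(\bar\psi_2\!\cdot\!\psi_2)-w(\bar\psi_1\!\cdot\!\psi_2)(\bar\psi_2\!\cdot\!\psi_1)-d'(\bar\psi_1\!\cdot\!\bar\psi_2)(\psi_1\!\cdot\!\psi_2)\big].$$
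Each product is decoupled by one $\beta_i$, after which the integral factorises over the $N$ coordinates.

Now use $s^N\le m^{2N}e^{N(s/m^2-1)}$. Since $w<d<m^2$, the Gaussian integrals converge and give
$$\mathbb E\det(z-X)^2\le Cm^{2N}\exp\Big(\frac{Nz^2}{m^2-w}-N\Big)\le Cm^{2N}e^{-Nw/m^2}.$$
Thus (S2) is bounded. ∎

### High modes

*Proof of Lemma 3.* The potentials are independent, so we treat them one at a time. A functional of the jet acts on each as a differential operator $\Lambda$ at the point $x_*=x_{j-1}+y$. This operator has order at most three and no constant term.

(a) Up to a constant factor, the variance is $\int e^{-2st_j}\mathsf v(s)\gamma(ds)$. Here $\mathsf v$ is a polynomial of degree at most three, non-negative for $s\ge0$, with $\mathsf v(0)=0$. Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains four points of the support of $\gamma$, or all its positive points if there are fewer. Equivalence of norms on cubic polynomials gives $\int\mathsf v\,d\gamma\le C\int_{\mathcal I}\mathsf v\,d\gamma$. It therefore suffices to treat a single $s\in\mathcal I$.

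The Cameron–Martin space of the kernel $e^{-s|x-x'|^2}$ is translation invariant. It has the orthonormal basis
$$e^{-s|x-x_*|^2}\big((2s)^{|\alpha|}/\alpha!\big)^{1/2}(x-x_*)^\alpha.$$
The element $\varphi$ representing $\Lambda$ involves only $|\alpha|\le3$, and $\Lambda\varphi=\|\varphi\|^2=\mathsf v(s)$.

Take a polynomial $\chi$ such that $\chi$ vanishes to order $p$ at $0$ and $\chi-1$ vanishes to order four at $1$. Put $\tilde\varphi(x)=\chi(x\cdot y/R^2)\varphi(x)$, so that $\Lambda\tilde\varphi=\Lambda\varphi$. On basis elements of degree at most $n$, multiplication by one coordinate of $x-x_*$ has norm at most $\sqrt{(n+1)/2s}$. Hence $\|\tilde\varphi\|\le C_p\|\varphi\|$. Also $\tilde\varphi$ is high, being divisible by $(x\cdot y)^p$. The variance of the high part is therefore at least $(\Lambda\tilde\varphi)^2/\|\tilde\varphi\|^2\ge\mathsf v(s)/C_p^2$.

(b) Decompose the noise according to $s$, the monomial in the $\Pi$-coordinates, and the degree $n\ge p$ in the $\Pi^\perp$-coordinates. Each component is a symmetric tensor of order $n$ on $\Pi^\perp$. Derivatives of order at most three at $x_*$ pair it only with symmetric tensors that are sums of terms having $y$ in all but at most three slots. Let $P_y$ project onto such tensors.

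Each such tensor is an orthogonal sum of at most $(n+1)^3$ pieces, indexed by the set of slots orthogonal to $y$. A piece for $y$ and a piece for $y'$ share at least $n-6$ slots in which one has $y$ and the other has $y'$. Hence $\|P_yP_{y'}\|\le\sup_{n\ge p}(n+1)^3|u|^{n-6}$. ∎

### Two random matrix estimates

In this section $N-Cq\le n\le N$.

**Lemma 7.** *Let $M$ be a real Gaussian $n\times n$ matrix with $\|\mathbb EM\|\le C$ and a deterministic trace of modulus at least $cN$. Suppose its covariance on traceless matrices lies between $c/N$ and $C/N$. Then, with probability $1-o(1)$, $\|(M-z)^{-1}\|\le N^C$ for all $z\in i\mathbb R$.*

*Proof.* Let $M'=M+N^{-10}\zeta I$, with $\zeta$ an independent standard Gaussian. Its conditional density along any line in matrix space is at most $N^C$. Moving along $I$ shows that, with probability $1-o(1)$, the spectrum of $M'$ is at least $N^{-C}$ away from $i\mathbb R$.

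As a function of the entry $M'_{ji}$, the $(i,j)$ entry of $(M'-z)^{-1}$ is either zero or $1/(M'_{ji}+\text{const})$. Hence $\mathbb E\|(M'-z)^{-1}\|^{1/2}\le N^C$ for every $z$. With probability $1-o(1)$, we then have $\|M'\|\le C$, and the integral of $\|(M'-z)^{-1}\|^{1/2}$ over a large disc is at most $N^C$. This function is subharmonic off the spectrum. The mean value inequality on discs of radius $N^{-C}$ proves the claim for $M'$.

Finally, let $s=\operatorname{tr}M/\operatorname{tr}M'$, which is $1+O(N^{-9})$ when $|\zeta|\le N$. The bound also holds for $sM'$. Given $\zeta$, this matrix has the trace of $M$, and its traceless part is $s$ times that of $M$. Its law is therefore within $o(1)$ of the law of $M$ in total variation. ∎

Call a matrix *traceless elliptic* if it has the law of the traceless part of a diagonal block of $Df(0)$ under $\mathbb P$.

**Lemma 8.** *Let $Y=Y^\circ-\lambda'I$, where $Y^\circ$ is $n\times n$ traceless elliptic and $c\le\lambda'\le1+\tau$. With probability $1-o(1)$,*
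$$|\det Y|\ge N^{-Cq}\exp\Big(\frac{N\lambda'^2}{2(1+\tau)}-\frac N2\Big).$$

*Proof.* For $\varsigma>0$,
$$\det(Y^TY+\varsigma^2)^{-1/2}=\Big(\frac N{2\pi}\Big)^{n/2}\int e^{-N(|Yv|^2+\varsigma^2|v|^2)/2}\,dv.$$
Let $s=|v|^2$. By (9), the components of $Yv$ are independent in a basis adapted to $v$. Those orthogonal to $v$ are centred with variance at least $s/N$. The one along $v$ has mean $-\lambda'\sqrt s$ and variance at most $(1+\tau)s/N$. In polar coordinates, the expectation is thus at most
$$N^Ce^{N/2}\int_0^\infty\Big[\frac s{1+s}\exp\Big(-\frac{\lambda'^2s}{1+(1+\tau)s}\Big)\Big]^{(n-2)/2}e^{-N\varsigma^2s/2}\,ds.$$
The bracket increases with $s$, because $(1+(1+\tau)s)^2\ge(1+\tau)^2s(1+s)$. It is therefore at most $e^{-\lambda'^2/(1+\tau)}$.

By Lemma 7 we may take $\varsigma$ to be a power of $N$ such that $\varsigma\le s_{\min}(Y)/N$ with probability $1-o(1)$. On that event $\det(Y^TY+\varsigma^2)\le2(\det Y)^2$. Markov's inequality finishes the proof. ∎

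### The probability of a seed

*Proof of Lemma 5.* By symmetry take $y=R_Je_J$, and now let $\Pi=\operatorname{span}(e_0,\dots,e_J)$. Condition on any values of $G(y)$ and $\xi(y)$ allowed by $B_y$.

The Jacobian $DF_J(x_J)$ is then Gaussian, with fixed trace $-N(\lambda+O(\varepsilon))$. Its mean is bounded, since the tilt and the conditioning shift the field by $O(\sqrt N)$ in Cameron–Martin norm. By (9) and Lemma 3(a), its covariance on traceless matrices lies between $c/N$ and $C/N$.

This covariance is invariant under the orthogonal group of $\Pi^\perp$. Everything conditioned upon transforms under that group as a scalar or a vector. The traceless part of the $\Pi^\perp$ block is therefore traceless elliptic and independent of the rest of the matrix. The two blocks linking $\Pi$ and $\Pi^\perp$ have means $O(\varepsilon)$.

*Step 1: invariant planes.* Let $\mathcal E\subset\Pi^\perp$ be a $q$-plane invariant under the $\Pi^\perp$ block. Let $\mathcal E'$ be its orthogonal complement in $\Pi^\perp$, of dimension $n=N-J-1-q$. Relative to $\Pi\oplus\mathcal E\oplus\mathcal E'$,
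$$DF_J=\begin{pmatrix}X_0&U_1^T&U_2^T\\U_1'&\Lambda&W\\U_2'&0&Y\end{pmatrix},\qquad M=\begin{pmatrix}X_0&U_2^T\\U_2'&Y\end{pmatrix}.$$
Put $E=(0,I,0)^T$ and $\ell^T=(0,I,-WY^{-1})$. Call $\mathcal E$ *marked* if, in some orthonormal basis of $\mathcal E$:

1. $\|\Lambda-\frac\rho NL\|\le\varepsilon/2$.
2. $\|M\|\le C$, both $Y^{-1}$ and $(M-z)^{-1}$ for $z\in i\mathbb R$ have norm at most $K/N$, and $|\det Y|\ge N^{-Cq}\exp\big(\frac{N\lambda^2}{2(1+\tau)}-\frac N2\big)$.
3. $\|W\|\le C$, and $U_1$, $U_1'$, $WY^{-1}U_2$, $WY^{-1}U_2'$ have norm at most $\varepsilon/2$.

Since $\ell^TDF_J=(U_1'-WY^{-1}U_2',\,\Lambda,\,0)$, a marked plane satisfies all of (5) except the condition on $D^2F_J$.

Invariant planes are the zeros, on the Grassmannian, of the block mapping $\mathcal E$ to $\mathcal E'$. By the Kac–Rice formula, the expected number of marked planes is the integral over the Grassmannian of
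$$(\text{density of that block at }0)\times\mathbb E\big[\,|\det(Y\otimes I-I\otimes\Lambda^T)|\,\mathbf 1_{\rm marked}\ \big|\ \text{block}=0\big].\tag{S3}$$
For $q=1$ this is the change of variables of [26], which is also used in [2]. The Grassmannian has volume $\prod_{i=1}^q|S^{n+i-1}|/|S^{i-1}|$. The block has independent centred entries of variance $(1+O(1/N))/N$. The volume times the density is therefore at least $N^{-Cq^2}e^{qN/2}$.

The matrix $\Lambda$ has mean $-(\lambda+O(1/N))I$, and its trace has variance $(1+\tau)(1+O(q/N))\,q/N$. Condition 1 thus has probability at least
$$N^{-Cq^2}\exp\Big(-\frac{qN\lambda^2}{2(1+\tau)}\Big).$$

Given such a $\Lambda$, the matrix $M$ satisfies the hypotheses of Lemma 7. Given also a bounded $X_0$, the fixed trace forces $Y=Y^\circ-\lambda'I$ with $Y^\circ$ traceless elliptic and $\lambda'=\lambda+O(q/N)$. By (11), Lemmas 7 and 8 apply to $Y$. So condition 2 holds with probability $1-o(1)$ once $K$ is a large enough power of $N$. This power does not depend on $\rho$ or $\varepsilon$.

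By invariance of the covariance under the orthogonal groups of $\mathcal E$ and $\mathcal E'$, the three families $(U_1,U_1')$, $W$ and $(\Lambda,M)$ are independent. The entries of $W$ are independent and centred, with variance of order $1/N$. Given $M$, condition 3 follows if $O(q)$ Gaussian coordinates are polynomially small and the remaining part of $W$ has bounded norm. Its probability is at least $N^{-Cq}$.

The eigenvalues of $\Lambda$ have modulus at most $\rho$, so on the marked event the determinant in (S3) is at least $(|\det Y|/2)^q$. All the exponential factors cancel, and the expected number of marked planes is at least $N^{-Cq^2}$. Almost surely the spectrum is simple, so there are at most $N^q$ invariant $q$-planes. A marked plane therefore exists with probability at least $N^{-Cq^2}$.

*Step 2: the quadratic term.* Condition further on a Jacobian that has a marked plane, and fix its $E$ and $\ell$. Since $\ell^T\ell\ge I$, the matrix $\hat\ell=\ell(\ell^T\ell)^{-1/2}$ is well defined and has orthonormal columns. Consider the Gaussian tensor
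$$\Theta=\hat\ell^{\,T}D^2F_J(E\cdot,E\cdot),$$
which has at most $q^3$ coordinates.

The $\Pi^\perp$-components of $D^2F_J$ change sign under $-I$ on $\Pi^\perp$. Their conditional mean is therefore linear in the vectors $v$ given by the $\Pi^\perp$-part of $G(y)$ and the columns of $\binom{U_1}{U_2}$ and $\binom{U_1'}{U_2'}$. By equivariance, it is a combination of $v_i\delta_{jk}$, $v_j\delta_{ik}$ and $v_k\delta_{ij}$. The coefficients are bounded, by the covariance bounds above. Condition 3 and $|G(y)|\le\varepsilon$ give $|E^Tv|,|\hat\ell^{\,T}v|\le\varepsilon$. So each entry of $\Theta$ has conditional mean $O(\varepsilon)$.

We claim that the conditional covariance of $\Theta$ is at least $c/N$. By Lemma 3(a), it suffices to bound below the $\mathbb P$-variance of $\langle\mathsf c,\Theta\rangle$ plus an arbitrary linear functional of $f$ and $Df$ at $x_J$. Here $E$ and $\hat\ell$ are fixed, and $\mathsf c$ is symmetric in its last two indices and has Euclidean norm one.

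Let $\mathsf p(k)$ be the real part of the Fourier symbol of this functional. It is a constant vector plus the quadratic map determined by $\mathsf c$. The divergence-free part of $f$ alone contributes at least
$$\frac{1-\tau}{4N^2}\int\gamma_A(ds)\ \mathbb E_{k\sim\mathcal N(0,2sI)}\sum_{i<j}\big(k_j\mathsf p_i(k)-k_i\mathsf p_j(k)\big)^2.$$
Choose coordinates so that the columns of $E$ and $\hat\ell$ lie in the span of the first $2q$. Keep the terms with $i\le2q<j$, and average over $k_j$, on which $\mathsf p$ does not depend. The expectation is then at least
$$2s(N-2q)\sum_{i\le2q}\operatorname{Var}\mathsf p_i\ge cNs^3,$$
which proves the claim.

The conditional covariance is also at most $N^C$. The target $\frac2N(\ell^T\ell)^{-1/2}Q$ lies within Euclidean distance $CN^{-1/2}$ of the conditional mean. So $\Theta$ falls within $\varepsilon$ of the target with conditional probability at least $N^{-Cq^3}$. On that event the remaining condition in (5) holds. Combined with Step 1, this proves the lemma. ∎
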